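# Smoothed Polynomial Complexity of Grid-Based Decomposition Methods with Arbitrary Working Sets for Densely Perturbed Polynomial Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition methods for problems with one linear equality constraint and bounds often change two variables at a time, and their guarantees rest on the rule that selects the pair. We show that no rule is needed when the iterates stay on a grid and the objective is a polynomial of fixed degree $p\ge2$ whose coefficients of degree $p$ are all independent, with densities at most $\phi$. For any finite set of integer moves, the expected length of the longest strictly decreasing sequence of moves is polynomial in $\phi$, the dimension, the number and size of the moves, the range of the objective, and the logarithm of the number of feasible grid points. This covers exact two-variable methods started at a vertex, when the constraints have polynomially bounded integer data and the objective is strictly concave along the two-variable directions. On complete graphs with all weights perturbed, it gives the bound $\phi n^{O(1)}$ for every execution of the SWAP heuristic for graph bisection, improving the known bound $\phi n^{O(\log^{10}n)}$, and the bound $\phi n^{O(k)}$ for $k$-FLIP for Max-Cut.

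**Keywords** Decomposition methods · Working set selection · Smoothed analysis · Local search

## 1 Introduction

We study descent methods for the problem

$$\min\ f(x),\qquad \text{s.t.}\quad a^Tx=b,\quad l\le x\le u, \tag{1}$$

where $f$ is a possibly nonconvex polynomial in $n\ge2$ variables, the bounds $l<u$ are finite, and every $a_i$ is nonzero. A two-variable method picks a working set $\{i,j\}$ and moves along

$$d^{i,j}=e_i/a_i-e_j/a_j .$$

The usual guarantees depend on how the pair is picked (Refs. [1–3]). Lin, Lucidi, Palagi, Risi and Sciandrone (Ref. [1]) aimed to leave much of this choice to the user. Their model accepts any update that does as well as a reference step and keeps a free component, that is, one strictly between its bounds. Their convergence proof assumes that the level set avoids the set $V$ of feasible points without free components.

It is natural to ask what happens when any decrease is accepted, and what happens on $V$. The two questions meet when $a$ and $u$ are vectors of ones, $l=0$, $b$ is an integer, and $f$ is strictly concave along every $d^{i,j}$. An exact two-variable method started in $V$ then stays in $V$, exchanging a zero with a one at each iteration. If $b=n/2$ and $f$ agrees on $V$ with the cut weight of a graph, this is the SWAP heuristic for graph bisection. It needs exponentially many iterations in the worst case (Ref. [4]), so we turn to smoothed analysis (Ref. [5]).

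Suppose that the edge weights are independent, lie in $[-1,1]$, and have densities at most $\phi$. For moves that change one variable, the known bounds are quasi-polynomial on general graphs (Refs. [6, 7]) and polynomial on complete graphs (Refs. [8, 9]). The equality constraint forbids such moves. For two-variable moves on complete graphs, the best bound known to us is $\phi n^{O(\log^{10}n)}$, due to Chen, Guo, Vlatakis-Gkaragkounis and Yannakakis (Ref. [10]). For three-variable moves, there are non-complete graphs with smoothed runs of length $2^{\Omega(\sqrt n)}$ (Ref. [11]).

We assume that $f$ has fixed degree $p$ and that *all* its coefficients of degree $p$ are independent, with densities at most $\phi$. The following bounds are on the expected length of the longest run, over all starting points and selection rules.

- Strict descent on a finite set of integer points, with any prescribed set of moves, has polynomial length. The parameters of the polynomial are given in Theorem 6.1.
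- Suppose that the constraints of (1) have integer data, with $a,l,u$ bounded by $B$, and that the coefficients of $f$ lie in $[-1,1]$. Then two-variable descent on a grid containing all vertices takes $\phi(nB)^{O(1)}$ iterations. If $f$ is strictly concave along the directions $d^{i,j}$, this includes all exact two-variable methods started on the grid, and they stop at strict local minimizers (Proposition 7.1).
- On complete graphs, SWAP takes $\phi n^{O(1)}$ iterations and $k$-FLIP takes $\phi n^{O(k)}$. Better-response dynamics in complete network coordination games is polynomial in the numbers of both players and strategies. Ref. [12] proved this for a constant number of strategies.

The exponents are large and have not been optimized. The results do not cover sparse perturbations, or exact line searches that leave the grid, as in support vector machine training.

As in Refs. [6–10], a slow run forces many linear forms in the random coefficients to be small. Those works take a union bound over sequences of moves, and so pay also for moves that impose no new condition. We pay only for points that impose a new condition, locating each one by means of the function values already revealed. A minimal counterexample argument, together with a linear form of Kneser's addition theorem, shows that there are enough such points. Treating the effect of the unmoved variables as free parameters is an idea of Ref. [8].

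Section 2 fixes the notation. Section 3 studies point sets that impose few conditions, and Sect. 4 describes the procedure that locates the points. The algorithm model is given in Sect. 5, analyzed in Sect. 6, and applied in Sect. 7. Two auxiliary arguments are placed in the appendices.

## 2 Notation and Preliminary Results

Fix $p\ge2$ and put $N=(n+1)^{p-1}$. There are at most $N$ monomials of degree less than $p$, and at most $N^2$ monomials of degree $p$.

**Assumption 2.1** The objective is $f=q+f_0$, where $q(x)=\sum_{|\alpha|=p}q_\alpha x^\alpha$ and the $q_\alpha$ are independent random variables with densities at most $\phi$. The polynomial $f_0$ has degree less than $p$. Its coefficients are arbitrary random variables, which may depend on $q$.

The *moves* form a finite nonempty set $\mathcal D\subset\mathbb Z^n\setminus\{0\}$ with $\mathcal D=-\mathcal D$. We put $\omega=\max_{d\in\mathcal D}\|d\|_\infty$. A set $P\subseteq\mathbb Z^n$ is *connected* if the graph joining the points of $P$ that differ by a move is connected.

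For a finite set $P$, let $\mathcal P_j(P)\subseteq\mathbb R^P$ be the space of restrictions to $P$ of polynomials of degree at most $j$. The *rank* and the *excess* of $P$ are

$$r(P)=\dim\mathcal P_{p-1}(P),\qquad \chi(P)=\dim\mathcal P_p(P)-r(P).$$

For $p=2$, the rank is the affine dimension plus one.

Let $\Phi(y)$ be the vector of all monomials of degree at most $p$, evaluated at $y$. Then $r(P)+\chi(P)=\dim\operatorname{span}\Phi(P)$. The rank is obtained in the same way after deleting the entries of degree $p$. Hence the rank is monotone, is subadditive under unions, and is at most $\min\{|P|,N\}$.

A finite set $P$ is *$\varepsilon$-flat* if some polynomial $h$ of degree less than $p$ satisfies $|q+h|\le\varepsilon$ on $P$. Rank, excess and connectedness are invariant under translation. So is flatness, because $q(x+y)-q(y)$ has degree less than $p$ in $y$.

We use the constants

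$$\kappa=\begin{cases}16,&p=2,\\ 528p,&p\ge3,\end{cases}\qquad H=(N^4\omega)^{p-1},\qquad \Lambda_0=2N^7H|\mathcal D|,\qquad \Lambda=\Lambda_0^{\kappa+1}. \tag{2}$$

For fixed $p$, the number $\Lambda$ is polynomial in $n$, $\omega$ and $|\mathcal D|$.

We need one result from Ref. [1] (Proposition 3.3 there).

**Proposition 2.1** *At a feasible point of Problem (1), the cone of feasible directions is the convex cone generated by those $d^{i,j}$ that are feasible at that point.*

## 3 Connected Sets of Small Excess

This section is deterministic. Its aim is to show that a large connected set of small excess contains a large connected set of at most half the rank.

For subspaces $S,T\subseteq\mathbb R^P$, let $ST$ be the span of the pointwise products of their elements. A subspace containing the constants is spanned by its nowhere vanishing elements, since $v=(v+\lambda)-\lambda$ for large $\lambda$.

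The first proof uses the linear Dyson transform, as in the linear versions of Kneser's theorem in Refs. [13, 14].

**Proposition 3.1** *Let $P$ be finite and nonempty, and let $A\subseteq\mathbb R^P$ be a subspace that contains the constants and separates the points of $P$. Then there is $E\subseteq P$ such that*

$$|E|\le\dim A^2,\qquad \dim A|_{P\setminus E}\le4(\dim A^2-\dim A).$$

*Proof* Consider the pairs of subspaces $(S,T)$ satisfying

$$1\in S,\qquad A\subseteq T,\qquad ST\subseteq A^2,\qquad \dim S+\dim T=2\dim A. \tag{3}$$

The pair $(A,A)$ is one of them. Choose one with $\dim S$ minimal. For a nowhere vanishing $v\in T$, put

$$S'=S\cap v^{-1}T,\qquad T'=T+vS.$$

Then $1\in S'$ and $S'T'\subseteq ST$. Moreover,

$$\dim S'+\dim T'=\dim(vS\cap T)+\dim(vS+T)=\dim S+\dim T.$$

Thus $(S',T')$ satisfies (3). Minimality gives $S'=S$, that is, $vS\subseteq T$. Since these $v$ span $T$, we obtain $ST\subseteq T$.

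Partition $P$ into classes $P_1,\dots,P_m$, placing two points in the same class when every function in $S$ agrees on them. Then $m\ge\dim S$. The indicator of a class is a polynomial in elements of $S$, so multiplication by it preserves $T$. Writing $t_i=\dim T|_{P_i}$, we therefore have $\sum_it_i=\dim T$. Since $T\subseteq ST\subseteq A^2$,

$$\sum_i(t_i-1)\le\dim T-\dim S=2(\dim T-\dim A)\le2(\dim A^2-\dim A). \tag{4}$$

Let $E$ be the union of the one-point classes. Then $|E|\le\dim T\le\dim A^2$. Every other class has $t_i\ge2$, because $T$ contains $A$. For such a class, $\dim A|_{P_i}\le t_i\le2(t_i-1)$. Summing over these classes and using (4) completes the proof. □

**Proposition 3.2** *Let $P\subset\mathbb Z^n$ be finite and nonempty, with rank $r$ and $\chi(P)\le r/\kappa$. Then there is $E\subseteq P$ with $|E|\le17r/16$ and $r(P\setminus E)\le r/4$.*

*Proof* For $p=2$, apply Proposition 3.1 to $A=\mathcal P_1(P)$, for which $A^2=\mathcal P_2(P)$. The case $p\ge3$ is treated in Appendix B. □

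Deleting $E$ may disconnect $P$. We therefore keep $E$ and cut $P$ into a bounded number of connected pieces.

**Proposition 3.3** *Let $P$ be finite and connected, with rank $r$, $|P|>r^4$ and $\chi(P)\le r/\kappa$. Then $P$ has a connected subset $P'$ with $r(P')\le r/2$ and $|P'|>r(P')^4$.*

*Proof* Suppose first that $r<16$. Then $\chi(P)=0$, so $\mathcal P_{p-1}(P)$ is closed under multiplication by affine functions. It therefore contains the restrictions of all polynomials and equals $\mathbb R^P$. This gives $|P|=r$, a contradiction.

Hence $r\ge16$, and $t=\lfloor r/8\rfloor$ satisfies $t\ge r/12$. Take $E$ from Proposition 3.2 and apply Proposition A.1 to a spanning tree of $P$. This covers $P$ by at most $1+|E|/t<16$ connected sets, each containing at most $2t$ points of $E$. Each has rank at most $r/4+2t\le r/2$. The largest has more than $r^4/16=(r/2)^4$ points. □

## 4 Reconstruction Procedure

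Let $g$ be a polynomial of degree at most $p$, let $\theta>0$, and let $Y$ be a finite list of integer points. Denote by $K(Y)$ the connected component containing $0$ of

$$\{y\in\mathbb Z^n:\ \Phi(y)\in\operatorname{span}\Phi(Y),\ |g(y)|\le\theta\}. \tag{5}$$

If $0$ is not in this set, put $K(Y)=\emptyset$.

**Remark 4.1** The value $g(y)$ is a linear function of $\Phi(y)$. Hence, for fixed $\theta$, the set $K(Y)$ is determined by $Y$ and the values of $g$ on $Y$.

A *record of type $(r,\chi)$* consists of a set $I$ of $r$ monomials of degree less than $p$, a set $J$ of $\chi$ monomials of degree $p$, and pairs

$$(j_t,d_t)\in\{1,\dots,N^4\}\times\mathcal D,\qquad t=2,\dots,r+\chi.$$

The number of records of this type is at most

$$N^{r+2\chi}(N^4|\mathcal D|)^{r+\chi}. \tag{6}$$

We identify $h\in\mathbb R^I$ with the polynomial having these coefficients on the monomials of $I$. The following procedure is used only in the analysis.

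**Algorithm 4.1** (Reconstruction)

*Data.* A record, a threshold $\theta$, the form $q$, and $h\in\mathbb R^I$.

*Step 1.* Set $g=q+h$ and $y^1=0$.

*Step 2.* For $t=2,\dots,r+\chi$: reject if $K(y^1,\dots,y^{t-1})$ is infinite or has fewer than $j_t$ points. Otherwise, let $z$ be its $j_t$-th point in lexicographic order and set $y^t=z+d_t$.

*Step 3.* Let $M$ be the square matrix whose row $t$ lists the monomials of $I\cup J$ evaluated at $y^t$. Accept if $M$ is nonsingular and $|g(y^t)|\le\theta$ for all $t$. Otherwise, reject.

The reconstructed points depend on the random coefficients. Nevertheless, the estimate that holds for fixed points remains valid.

**Proposition 4.1** *Fix $\theta$ and a record of type $(r,\chi)$, and let $G(q)\subseteq\mathbb R^I$ be the set of $h$ for which Algorithm 4.1 accepts. Under Assumption 2.1,*

$$\mathbb E\,\operatorname{vol}G(q)\le\phi^{\chi}(2\theta)^{r+\chi}.$$

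*Proof* Condition on the coefficients of $q$ outside $J$, and let $\Omega\subseteq\mathbb R^{r+\chi}$ be the set of accepted vectors $(h,q_J)$. Partition $\Omega$ into sets $\Omega_Y$ according to the reconstructed list $Y$. There are countably many lists. Each $\Omega_Y$ is Borel, being defined by countably many Boolean operations on linear inequalities. Define

$$\Psi:\Omega\to[-\theta,\theta]^{r+\chi},\qquad \Psi(h,q_J)=\big(g(y^1),\dots,g(y^{r+\chi})\big).$$

The value of $\Psi$ determines $Y$. Indeed, $y^1=0$, and by Remark 4.1 the first $t-1$ points and their values determine $y^t$. Thus the sets $\Psi(\Omega_Y)$ are pairwise disjoint.

On $\Omega_Y$, the map $\Psi$ is affine, and its linear part is the nonsingular integer matrix $M$. Since $|\det M|\ge1$,

$$\operatorname{vol}\Omega=\sum_Y\operatorname{vol}\Omega_Y\le\sum_Y\operatorname{vol}\Psi(\Omega_Y)\le(2\theta)^{r+\chi}.$$

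The conditional density of $q_J$ is at most $\phi^\chi$, so the claim follows from Fubini's theorem. □

## 5 Decomposition Algorithm Model

The model has no selection rule, reference value or sufficient decrease condition. The working set of an iteration is the support of the chosen move.

**Algorithm 5.1** (Arbitrary Descent on a Grid)

*Data.* A finite nonempty set $X\subset\mathbb Z^n$, the set of moves $\mathcal D$, and $x^0\in X$. Set $k=0$.

*Step 1.* If no $d\in\mathcal D$ satisfies both $x^k+d\in X$ and $f(x^k+d)<f(x^k)$, stop.

*Step 2.* Choose any such $d$, set $x^{k+1}=x^k+d$, increase $k$ by one, and go to Step 1.

Let $\tau$ be the largest number of iterations over all starting points and all choices in Step 2. These choices may be made with full knowledge of $f$. The constraints enter only through $X$, which is deterministic but otherwise arbitrary.

## 6 Complexity Analysis

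A stretch of iterations with little total decrease traces a large connected flat set. We first show that such a set is unlikely to exist anywhere in $\mathbb Z^n$.

**Proposition 6.1** *Under Assumption 2.1, for every $\varepsilon>0$, the probability that some connected $\varepsilon$-flat set has more than $N^4$ points is at most $2\Lambda\phi\varepsilon$.*

*Proof* For $0\le r\le N$, put $\varepsilon_r=(2-r/N)\varepsilon$. These numbers decrease from $2\varepsilon$ to $\varepsilon$. Call a finite connected set $P$ *bad* if it is $\varepsilon_{r(P)}$-flat and $|P|>r(P)^4$. Every set described in the statement is bad, so it suffices to bound the probability that a bad set exists.

*A minimal bad set.* Fix $q$ for which a bad set exists. Let $r$ be the least rank of a bad set, and let $P$ be a bad set of that rank. Deleting leaves of a spanning tree, we may assume that $|P|=r^4+1$. The smaller set is still bad, so its rank is still $r$. After a translation, $0\in P$. Then $\|y\|_\infty\le N^4\omega$ on $P$, so monomials of degree less than $p$ are bounded by $H$ in absolute value on $P$.

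Choose a set $I$ of $r$ monomials of degree less than $p$ that form a basis of $\mathcal P_{p-1}(P)$. By flatness, some $\bar h\in\mathbb R^I$ satisfies $|q+\bar h|\le\varepsilon_r$ on $P$. Put $\theta=\varepsilon_{r-1}$ and

$$\mathcal C=\{h\in\mathbb R^I:\ \|h-\bar h\|_\infty\le\varepsilon/(N^2H)\}.$$

For every $h\in\mathcal C$, the polynomial $g=q+h$ satisfies

$$|g|\le\varepsilon_r+\varepsilon/N=\theta\quad\text{on }P. \tag{7}$$

We claim that, for every $h\in\mathcal C$, Algorithm 4.1 accepts some record with this set $I$ and with type $(r,\chi)$, where $\chi>r/\kappa$.

*Selection of the points.* Fix $h\in\mathcal C$ and start with $Y=(0)$. As long as $|K(Y)|\le r^4$, extend $Y$ as follows. The connected set $P$ contains $0\in K(Y)$ and has more points than $K(Y)$. Hence there are $z\in P\cap K(Y)$ and $d\in\mathcal D$ such that

$$y=z+d\in P\setminus K(Y).$$

By (5) and (7), this forces $\Phi(y)\notin\operatorname{span}\Phi(Y)$. Write down $d$ and the lexicographic position of $z$ in $K(Y)$, which is at most $N^4$. Then append $y$ to $Y$.

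Throughout the process, $Y\subseteq P\cap K(Y)$ and the vectors $\Phi(y)$, $y\in Y$, are linearly independent. Since $P$ is finite, the process ends with $|K(Y)|>r^4$.

*The selected points have large excess.* Choose a finite connected set $P'$ with $Y\subseteq P'\subseteq K(Y)$ and $|P'|>r^4$. By (5), it is $\varepsilon_{r-1}$-flat, and

$$r(P')=r(Y)\le r,\qquad r(P')+\chi(P')=|Y|.$$

If $r(P')<r$, then $P'$ is bad, contrary to the choice of $r$. Hence $r(Y)=r$. Put $\chi=|Y|-r$. If $\chi\le r/\kappa$, then Proposition 3.3 applied to $P'$ gives a bad set of rank at most $r/2$, again a contradiction. Therefore $\chi>r/\kappa$.

The monomials of $I$ span $\mathcal P_{p-1}(Y)$, which has dimension $r$, so they are independent on $Y$. Complete them to a basis of $\mathcal P_p(Y)=\mathbb R^Y$ by a set $J$ of $\chi$ monomials of degree $p$. The sets $I,J$ and the positions and moves written down above form a record. On this record, Algorithm 4.1 reconstructs $Y$ and accepts. This proves the claim.

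*The probability bound.* Let $\mathcal B_r$ be the event that the least rank of a bad set is $r$. On $\mathcal B_r$, the claim gives

$$\left(\frac{2\varepsilon}{N^2H}\right)^r=\operatorname{vol}\mathcal C\le\sum\operatorname{vol}G(q),$$

where the sum runs over all records of types $(r,\chi)$ with $\chi>r/\kappa$. Take expectations and use (6), Proposition 4.1 and $\theta\le2\varepsilon$. We obtain

$$\begin{aligned}\Pr(\mathcal B_r)&\le\left(\frac{N^2H}{2\varepsilon}\right)^r\sum_{\chi>r/\kappa}N^{r+2\chi}(N^4|\mathcal D|)^{r+\chi}\phi^\chi(4\varepsilon)^{r+\chi}\\&=\sum_{\chi>r/\kappa}\Lambda_0^{\,r}\,(4N^6|\mathcal D|\phi\varepsilon)^\chi .\end{aligned}$$

We have $4N^6|\mathcal D|\le\Lambda_0$ and $\sum_{1\le r<\kappa\chi}\Lambda_0^r\le\Lambda_0^{\kappa\chi}$. Consequently,

$$\sum_r\Pr(\mathcal B_r)\le\sum_{\chi\ge1}(\Lambda\phi\varepsilon)^\chi .$$

If $\Lambda\phi\varepsilon\le1/2$, this is at most $2\Lambda\phi\varepsilon$. Otherwise, the asserted bound exceeds one. □

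We can now state the main result.

**Theorem 6.1** *Let Assumption 2.1 hold, and let $\Delta\ge1/\phi$ be a constant such that $\max_Xf-\min_Xf\le\Delta$ almost surely. With $N=(n+1)^{p-1}$ and $\Lambda$ as in (2), the length $\tau$ of the longest run of Algorithm 5.1 satisfies*

$$\Pr(\tau\ge t)\le\frac{2N^4\Lambda\phi\Delta}{t}\quad(t=1,2,\dots),\qquad \mathbb E\tau\le2N^4\Lambda\phi\Delta\,(1+\ln|X|).$$

*Proof* The first bound is trivial for $t<N^4$. Let $t\ge N^4$, and consider a run with at least $t$ iterations. It contains $\lfloor t/N^4\rfloor\ge t/(2N^4)$ disjoint blocks of $N^4$ consecutive iterations. In one of these blocks, $f$ decreases by at most $2N^4\Delta/t$.

The $N^4+1$ iterates of that block are distinct and form a connected set. On this set, $f=q+f_0$ is within $\varepsilon=N^4\Delta/t$ of a constant, so the set is $\varepsilon$-flat. Proposition 6.1 gives the first bound. Since $\tau<|X|$, summing it over $t<|X|$ gives the second. □

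## 7 Applications to Singly Constrained and Binary Problems

We return to Problem (1). Suppose that $a,b,l,u$ are integral and that the problem is feasible. Define the grid

$$\mathcal G=\{x\text{ feasible}:\ a_ix_i\in\mathbb Z\text{ for all }i\}.$$

It contains $V$. It also contains every vertex, because a vertex has at most one free component. A *two-variable descent step on $\mathcal G$* passes to a point of $\mathcal G$ that differs in two components and has a strictly smaller objective value.

**Proposition 7.1** *Let $a,b,l,u$ be integral, with $1\le|a_i|\le B$ and $|l_i|,|u_i|\le B$. Let $f$ satisfy Assumption 2.1 and have all its coefficients in $[-1,1]$.*

*(i) The expected length of the longest sequence of two-variable descent steps on $\mathcal G$ is at most $\phi(nB)^c$, where $c$ depends only on $p$.*

*(ii) Consider a realization of $f$ that is strictly concave on every feasible segment parallel to some $d^{i,j}$. Then exact minimization over any two variables maps $\mathcal G$ into $\mathcal G$. Moreover, a point of $\mathcal G$ that admits no two-variable descent step on $\mathcal G$ is a strict local minimizer of Problem (1).*

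*Proof* (i) Use the variables $z_i=a_ix_i$. The grid becomes a set $X$ of at most $(2B^2+1)^n$ integer points. The coefficients of degree $p$ remain independent, with densities at most $\phi B^p$. Every step belongs to

$$\mathcal D=\{t(e_i-e_j):\ i\ne j,\ t=1,\dots,2B^2\}.$$

Since $|f|\le(1+nB)^p$ on the box and $\phi\ge1/2$, Theorem 6.1 applies with $\Delta=2(1+nB)^p$.

(ii) A two-variable subproblem minimizes $f$ over a segment, and strict concavity places its minimizers at the endpoints. The bounds on $z$ are integers, so these endpoints lie in $\mathcal G$.

Let $x\in\mathcal G$ admit no descent step. Let $d^{i,j}$ be feasible at $x$, with largest feasible steplength $\beta>0$. Then

$$f(x)\le f(x+\beta d^{i,j})<f(x)+\beta\nabla f(x)^Td^{i,j}.$$

By Proposition 2.1, $\nabla f(x)^Td>0$ for every nonzero feasible direction $d$. The cone of feasible directions is closed, so $\nabla f(x)^Td\ge\gamma\|d\|$ on it for some $\gamma>0$. Differentiability now shows that $x$ is a strict local minimizer. □

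The concavity condition is compatible with the noise model. For example, it always holds when $p=2$, all $a_i=1$, and the coefficients of the squares lie in $[-1,-2/3]$.

For binary variables, only the multilinear coefficients need to be random.

**Proposition 7.2** *Let $X\subseteq\{0,1\}^n$ be nonempty. Let $f$ be a multilinear polynomial of degree at most $p$ whose $\binom np$ coefficients of degree $p$ are independent, with densities at most $\phi$. Its other coefficients may depend on these. Suppose that $\max_Xf-\min_Xf\le\Delta$ almost surely, where $\Delta\ge1/\phi$ is a constant. Then the longest strictly decreasing sequence in $X$ that changes at most $k$ variables per step has expected length at most $\phi\Delta n^{ck}$, where $c$ depends only on $p$.*

*Proof* For each monomial $x^\alpha$ of degree $p$ that is not multilinear, add to $f$ the term

$$\xi_\alpha\Big(x^\alpha-\prod_{i:\,\alpha_i>0}x_i\Big),$$

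where the $\xi_\alpha$ are new independent variables, uniform on $[0,1/\phi]$. These terms vanish on $X$, and the resulting polynomial satisfies Assumption 2.1. Apply Theorem 6.1 with $\omega=1$, $|\mathcal D|\le(2n+1)^k$ and $|X|\le2^n$. □

In the last statement, $k$-FLIP is the Max-Cut heuristic that moves up to $k$ vertices across the cut whenever this increases its weight. In a complete network coordination game, every two players share a payoff matrix, and each player receives the sum of the entries selected in its matrices.

**Proposition 7.3** *Let all edge weights, or all payoff entries, be independent, with values in $[-1,1]$ and densities at most $\phi$. The expected length of the longest run is*

*(i) $O(\phi n^{228})$ for SWAP on the complete graph with an even number $n$ of vertices;*

*(ii) at most $\phi n^{O(k)}$ for $k$-FLIP on the complete graph with $n$ vertices;*

*(iii) at most $\phi(\nu s)^{O(1)}$ for better-response dynamics in a complete network coordination game with $\nu$ players and $s$ strategies per player.*

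*Proof* The weight of the cut defined by $x\in\{0,1\}^n$ is

$$\sum_{i<j}w_{ij}(x_i+x_j-2x_ix_j).$$

This function and its negative satisfy the hypotheses of Proposition 7.2 with $p=2$ and $\Delta=n^2$. This gives (ii). For (i), use the same reduction with the moves $e_i-e_j$. Then $|\mathcal D|\le n^2$, so $\Lambda=O(n^{221})$, and Theorem 6.1 gives $O(\phi n^{4+221+2+1})$.

For (iii), encode the strategy of each player by $s$ binary variables summing to one. A better response changes two variables and strictly increases the sum of the selected entries over all pairs of players. This sum is a quadratic function with range at most $\nu^2$. Its coefficients on products of variables of different players are the payoff entries. Products of two distinct variables of the same player vanish on the feasible set, so they can be given new independent coefficients. Proposition 7.2 applies to the negative of this function. □

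## Appendix A: Technical Result on Trees

We include a standard partition argument for completeness.

**Proposition A.1** *Let $E$ be a set of vertices of a finite tree, and let $t\ge1$ be an integer. The vertices of the tree can be covered by at most $1+|E|/t$ subtrees, each containing at most $2t$ vertices of $E$.*

*Proof* Root the tree and call the vertices of $E$ marked. While the root has at least $t$ marked proper descendants, choose a deepest vertex $v$ with that property. The subtree rooted at each child of $v$ contains at most $t$ marked vertices. Collect these subtrees one by one until their total number of marked vertices lies between $t$ and $2t-1$. Together with $v$, they form one piece. Delete them, keeping $v$.

Each round deletes at least $t$ marked vertices. The tree left at the end contains at most $t$ marked vertices and forms the last piece. □

## Appendix B: Proposition 3.2 for Higher Degrees

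We reduce to Proposition 3.1 by the argument of Petridis (Ref. [15]), which was carried over to algebras in Ref. [16].

Let $p\ge3$, $A=\mathcal P_{p-1}(P)$, $C=\mathcal P_1(P)$ and $\mu=1+8/\kappa=1+1/(66p)$. Note that $C^j=\mathcal P_j(P)$, where $C^0$ denotes the constants. Choose a subspace $Z\subseteq A$ maximizing

$$\mu\dim Z-\dim ZC.$$

The value at $A$ is at least $7r/\kappa$, because $\chi(P)\le r/\kappa$. The value at $Z$ is at most $(8/\kappa)\dim Z$, because $Z\subseteq ZC$. Hence

$$\dim Z\ge7r/8. \tag{8}$$

We claim that

$$\dim ZC^{j+1}\le\mu\dim ZC^j\qquad(j\ge0). \tag{9}$$

Take a basis $v_1,\dots,v_m$ of $C^j$ consisting of nowhere vanishing functions. Put $S_0=\{0\}$, $S_i=\operatorname{span}\{v_1,\dots,v_i\}$ and

$$Z_i=\{z\in Z:\ zv_i\in ZS_{i-1}\}.$$

The space $v_iZ_iC$ lies in both $v_iZC$ and $ZCS_{i-1}$. Using this fact and then the maximality of $Z$, we get

$$\begin{aligned}\dim ZCS_i-\dim ZCS_{i-1}&\le\dim ZC-\dim Z_iC\\&\le\mu(\dim Z-\dim Z_i)\\&=\mu(\dim ZS_i-\dim ZS_{i-1}).\end{aligned}$$

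Summing over $i$ proves (9).

Let $P_0$ be the set of common zeros of $Z$, and put $P_1=P\setminus P_0$. Restriction to $P_0$ annihilates $Z$, so (8) gives $r(P_0)\le r/8$. Restriction to $P_1$ is injective on $Z$, so $r(P_1)\ge\dim Z$.

A real vector space is not a finite union of proper subspaces, so some $z\in Z$ vanishes nowhere on $P_1$. Multiplication by $z$ embeds $\mathcal P_{2p-2}(P_1)$ into $ZC^{2p-2}$. By (9) and $\mu^{2p-2}\le e^{1/33}\le33/32$,

$$\dim\mathcal P_{2p-2}(P_1)\le\tfrac{33}{32}\dim Z\le r(P_1)+r/32 .$$

Proposition 3.1, applied to $\mathcal P_{p-1}(P_1)$, gives $E\subseteq P_1$ with $|E|\le33r/32\le17r/16$ and $r(P_1\setminus E)\le r/8$. Therefore

$$r(P\setminus E)\le r(P_0)+r(P_1\setminus E)\le r/4 .\qquad\square$$
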